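\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp lower bounds on the volatility of forward performance criteria with bounded risk tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang, Sun and Zariphopoulou developed a theory of random endowments and optimized certainty equivalents for forward performance criteria. It requires the risk tolerance to lie between two positive constants, and the volatility of the criterion, measured in units of wealth, to be at most a constant $C_\alpha$. We ask how small $C_\alpha$ can be for a given initial utility.

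Let the market price of risk $\theta$ be constant, or a bounded continuous function of a mean-reverting factor. If the initial risk tolerance $r$ is smooth and decreases with wealth, the least value is exactly $\frac12\|\theta\|_\infty(\sup r-\inf r)$. No Markov property is imposed on the criterion.

Increasing risk tolerance behaves differently. Let $\theta\neq0$ be constant and let $r(x)=R(x/L)$, where $R$ is smooth, increasing and stays away from the fixed bounds on the risk tolerance. Then the least value tends to zero as $L\to\infty$. It never decays faster than $L^{-1/2}$, and a travelling wave attains this rate for a particular $R$. It does not decay at all if the criterion may react only to the traded noise.
\end{abstract}

\section{Introduction}

This paper studies the range of preferences that the forward theory of random endowments can describe. Liang, Sun and Zariphopoulou \cite{LSZ} characterized optimal investment under a forward performance criterion $U$ with random endowment by a primal and a dual forward-backward stochastic differential equation (FBSDE). They then used $U$ to define a \textit{forward optimized certainty equivalent} (forward OCE), a maturity-independent version of the OCE of Ben-Tal and Teboulle \cite{BT}. Their results rest on the standing assumption
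\begin{equation}\label{standing}
0<C_l\le-\frac{U_x(t,x)}{U_{xx}(t,x)}\le C_u,\qquad
\left|\frac{\alpha^i_x(t,x)}{U_{xx}(t,x)}\right|\le C_\alpha,\quad i=1,2,
\end{equation}
for all $t\ge0$ and $x\in\R$. Here $\alpha^1$ is the volatility of $U$ with respect to the traded noise, and $\alpha^2$ is its volatility with respect to the unspanned noise.

The constant $C_\alpha$ measures how random the preferences are. It bounds the volatility of the wealth level at which marginal utility takes a given value. It also bounds the distance between the optimal portfolio and the myopic one. If the market price of risk $\theta$ vanishes, a deterministic utility can be kept forever, and the forward OCE of a claim on the unspanned noise is the classical OCE \cite[Section 5.2.1]{LSZ}. If $\theta\neq0$, an investor who wants maturity independence must in general accept random preferences. We ask how much randomness is unavoidable, given her present utility.

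Earlier work answers the two extreme forms of this question. With zero volatility, the possible initial utilities are described by Widder's theorem; see Musiela and Zariphopoulou \cite{MZ2} and Berrier, Rogers and Tehranchi \cite{BRT}. For constant $\theta\ne0$, only the exponential ones are compatible with \eqref{standing}. With unrestricted volatility, the flow construction of El Karoui and Mrad \cite{EM} allows an essentially arbitrary initial utility. Between these extremes, the literature fixes a structure for the criterion: exponential criteria in \cite{Z}, factor-form criteria in complete or homothetic models in \cite{ASS,LZ,NT}, and multiscale expansions in \cite{SSZ}. We know of no earlier quantitative lower bound on the volatility in terms of the initial utility.

\subsection{Main contributions}

Fix $C_l$ and $C_u$. For a utility $u$ with risk tolerance $r_u=-u'/u''$, let $\V(u)$ be the infimum of the constants $C_\alpha$ over all criteria in the class of \cite{LSZ} with $U(0,\cdot)=u$.

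\medskip\noindent\textit{Falling risk tolerance}\smallskip

Let $\theta$ be constant, or a bounded continuous function of a mean-reverting factor. For smooth nonincreasing $r_u$ with values in $[C_l,C_u]$ we prove that
\begin{equation}\label{intro1}
\V(u)=\tfrac12\|\theta\|_\infty\,(\sup r_u-\inf r_u).
\end{equation}
The lower bound falls on $\alpha^1$ alone. It cannot be reduced by allowing more unspanned volatility or a wider band $[C_l,C_u]$.

This case matters for \cite{LSZ}. Their one solvability theorem for non-exponential criteria in incomplete markets, \cite[Theorem 4.4]{LSZ}, uses a sign condition adapted from Fromm and Imkeller \cite{FI}, and that condition forces the risk tolerance to fall. It follows that, when $|\theta|$ is bounded away from zero, a theorem with this condition covers a nearly myopic criterion only if the initial risk tolerance is nearly constant. It covers no criterion at all if, in addition, the factor is uncorrelated with the stock.

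\medskip\noindent\textit{Rising risk tolerance}\smallskip

Let $\theta\ne0$ be constant. If we require $\alpha^2=0$, then \eqref{intro1} holds for every smooth $u$, monotone or not. One might expect the same in general, but this is false. Let $R$ be smooth and monotone with $C_l<\inf R<\sup R<C_u$, and let $u_L$ have risk tolerance $R(x/L)$. We prove that
\begin{equation}\label{intro2}
\lim_{L\to\infty}\V(u_L)=\tfrac12|\theta|\,\big(R(-\infty)-R(+\infty)\big)^+ .
\end{equation}
Thus an arbitrarily small volatility sustains a rise of any size, provided the rise is slow. We also prove that $\V(u_L)\ge c|\theta|L^{-1/2}$ for $L\ge1$, and we exhibit a profile $R$ for which this order is attained.

\medskip

The lower bounds compare optimal wealth processes and marginal utilities started from different initial wealths. Infinitesimal forms of this comparison are familiar from Kramkov and S\^{\i}rbu \cite{KS} and Xia \cite{X}. The upper bounds use the flows of \cite{EM}, together with a correction that turns an approximate criterion into an exact one and keeps \eqref{standing} on every path. The asymmetry in \eqref{intro2} has a deterministic analogue: by Oleinik's inequality, bounded entire solutions of a viscous conservation law with strictly convex flux are monotone (see Gallay and Scheel \cite{GS}). Our travelling wave is a viscous shock of the kind studied there.

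Section 2 fixes the model and the class of criteria. Sections 3 and 4 treat falling and rising risk tolerance, and Section 5 concludes. The proofs are in the appendices.

\section{Background results}

\subsection{The incomplete market}

We use the model of \cite{LSZ}. The filtration $(\mathcal F_t)_{t\ge0}$ is generated by a Brownian motion $W=(W^1,W^2)$. The stock is driven by $W^1$, and its market price of risk $\theta$ is progressively measurable and uniformly bounded. With
\[
B_t:=W^1_t+\int_0^t\theta_s\,ds,
\]
wealth evolves as $dX=\pi\,dB$. A strategy $\pi$ is admissible if $\int\pi\,dW^1$ is a BMO martingale on each finite interval.

For bounded progressively measurable $q$, let $M^q$ solve $dM^q=-M^q(\theta\,dW^1+q\,dW^2)$ with $M^q_0=1$, and put $d\Q^q_T=M^q_T\,d\mathbb P$. By \cite[Lemma 2.1]{LSZ},
\begin{equation}\label{budget}
\frac{M^q_s}{M^q_t}\int_t^s\pi\,dB,\quad s\ge t,\quad\text{is a martingale for every admissible }\pi .
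\end{equation}

A risk premium restricts forward criteria over an infinite horizon only to the extent that it lasts. The next definition makes this precise.

\begin{definition}
A level $\vartheta>0$ is persistent if, for every bounded $q$ and every $k>0$,
\[
\lim_{T\to\infty}\Q^q_T\Big(\int_0^T\mathbf 1_{\{|\theta_t|\ge\vartheta\}}\,dt\le k\Big)=0 .
\]
We write $\theta_*$ for the supremum of the persistent levels, and set $\theta_*=0$ if there are none.
\end{definition}

Clearly $\theta_*\le\|\theta\|_\infty$, and $\theta_*\ge\vartheta$ if $|\theta|\ge\vartheta$ throughout. In the single factor model of \cite[Section 4.2]{LSZ},
\begin{equation}\label{factor}
\theta_t=\theta(V_t),\qquad dV_t=l(V_t)\,dt+\rho\,dW^1_t+\sqrt{1-\rho^2}\,dW^2_t,\qquad\rho\in[0,1].
\end{equation}
We call the factor \textit{mean-reverting} if $l$ is locally bounded and $\sgn(v)l(v)\to-\infty$ as $|v|\to\infty$. The dissipativity condition imposed there implies this.

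\begin{lemma}\label{persist}
If the factor is mean-reverting and $\theta(\cdot)$ is bounded and continuous, then $\theta_*=\|\theta\|_\infty=\sup_v|\theta(v)|$.
\end{lemma}

\subsection{Forward performance criteria and their minimal volatility}

A forward performance process is a progressively measurable field $U(t,x)$ on $[0,\infty)\times\R$, strictly increasing and strictly concave in $x$, such that
\begin{equation}\label{selfgen}
U(t,\xi)=\operatorname*{esssup}_{\pi}\E\Big[U\Big(\tau,\xi+\int_t^\tau\pi\,dB\Big)\,\Big|\,\mathcal F_t\Big]
\end{equation}
for all bounded stopping times $\tau\ge t$ and all $\xi\in\cap_{p\ge1}L^p(\mathcal F_t)$. Its conjugate is $\tilde U(t,z)=\sup_x(U(t,x)-xz)$. The associated equation \cite{MZ3} is
\begin{equation}\label{spde}
dU=\beta\,dt+\alpha^1dW^1+\alpha^2dW^2,\qquad\beta=\frac{|\theta U_x+\alpha^1_x|^2}{2U_{xx}} .
\end{equation}
We write
\begin{equation}\label{notation}
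r:=-\frac{U_x}{U_{xx}},\qquad a_i:=\frac{\alpha^i_x}{U_{xx}},\qquad p:=\theta r-a_1 .
\end{equation}
The field $p$ is the optimal feedback strategy, and $\theta r$ is its myopic part.

\begin{definition}\label{regular}
Fix $0<C_l<C_u$. A regular criterion with volatility bounds $(C_1,C_2)$ is a forward performance process $U$ with the following properties.
\begin{enumerate}
\item[(i)] $U$ solves \eqref{spde} and is $C^3$ in $x$. Both $U$ and $\tilde U$ are $\mathcal K^{2,\gamma}_{loc}$-semimartingales for some $\gamma\in(0,1]$, in the sense of \cite[Appendix A]{LSZ}. For each $x$, the equation $dX=p(t,X)\,dB$, $X_0=x$, has a strong solution $X^x$.
\item[(ii)] Almost surely, $C_l\le r\le C_u$, $|a_1|\le C_1$ and $|a_2|\le C_2$ on $[0,\infty)\times\R$.
\end{enumerate}
\end{definition}

These are the standing assumptions of \cite[Section 2.2]{LSZ}, with $C_\alpha=\max(C_1,C_2)$. The lower bounds use the smoothness in (i) only to apply the It\^o--Ventzel formula, as is done there.

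A \textit{smooth utility} is a function $u\in C^\infty(\R)$ with $u'>0$, $u''<0$ and $C_l\le r_u\le C_u$. Its \textit{minimal volatility} is
\[
\V(u):=\inf\big\{\max(C_1,C_2):\text{ some regular criterion with bounds }(C_1,C_2)\text{ has }U(0,\cdot)=u\big\}.
\]
We write $\V_0(u)$ for the same infimum with $C_2=0$. Both numbers depend on $u$ only through $r_u$, so we always normalize $u'(0)=1$. Put $\osc r_u=\sup r_u-\inf r_u$.

The following upper bound is an additive form of the benchmark and market view construction of \cite{MZ1}.

\begin{proposition}\label{upper}
Let $u$ be a smooth utility and $m=\frac12(\sup r_u+\inf r_u)$. Then
\[
U(t,x)=u(0)+M^0_t\Big(u\Big(x-m\int_0^t\theta\,dB\Big)-u(0)\Big)
\]
is a regular criterion with bounds $(\frac12\|\theta\|_\infty\osc r_u,\,0)$. Hence $\V(u)\le\V_0(u)\le\frac12\|\theta\|_\infty\osc r_u$.
\end{proposition}

\section{Falling risk tolerance: an exact threshold}

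\subsection{The lower bound}

For $x<y$, put
\[
\lambda(x,y):=\log\frac{u'(x)}{u'(y)}=\int_x^y\frac{dw}{r_u(w)},\qquad r_u[x,y]:=\frac{y-x}{\lambda(x,y)} .
\]
Thus $r_u[x,y]$ is the harmonic mean of $r_u$ on $[x,y]$. Our first main result limits how far this mean can drop from one interval to the next.

\begin{theorem}\label{fall}
Assume $\theta_*>0$. Let $U$ be a regular criterion with bounds $(C_1,C_2)$, and let $u=U(0,\cdot)$.
\begin{enumerate}
\item[(i)] For all $x<y<z$,
\begin{equation}\label{three}
r_u[x,y]-r_u[y,z]\le\frac{2C_1}{\theta_*}\Big(1+\frac1{\lambda(y,z)}\Big).
\end{equation}
In particular, $r_u$ is nondecreasing if $C_1=0$.
\item[(ii)] If $r_u$ has limits at $\pm\infty$, then
\begin{equation}\label{ends}
C_1\ge\frac{\theta_*}{2}\max\big\{\sup r_u-r_u(+\infty),\ r_u(-\infty)-\inf r_u\big\}.
\end{equation}
\end{enumerate}
\end{theorem}

None of $C_l$, $C_u$ and $C_2$ appears in these inequalities. The proof has two parts. First, near the optimal wealth, the variation of $p$ in $x$ is square integrable over all time. So there are late times at which $\theta r=p+a_1$ is within about $C_1$ of a constant. Second, a martingale built from three optimal wealth processes carries this information back to time zero. It carries only a one-sided inequality, and Section 4 shows that the reverse inequality is false.

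Combining \eqref{ends} with Proposition \ref{upper} gives the exact value.

\begin{corollary}\label{exact}
Assume $\theta_*=\|\theta\|_\infty$, as is the case for constant $\theta$ and in Lemma \ref{persist}. Let $u$ be a smooth utility such that $r_u$ has limits at $\pm\infty$, and either $r_u(+\infty)=\inf r_u$ or $r_u(-\infty)=\sup r_u$. Then
\[
\V(u)=\V_0(u)=\tfrac12\|\theta\|_\infty\osc r_u,
\]
and both infima are attained. This applies in particular whenever $r_u$ is nonincreasing.
\end{corollary}

\subsection{Stochastic factor model and the decoupling field method}

In the model \eqref{factor}, consider criteria of the form $U(t,x)=u(t,V_t,x)$. To solve the primal FBSDE, \cite[Assumptions 4.1 and 4.2]{LSZ} require, among other things,
\begin{equation}\label{sign}
\Big|\frac{u_{xv}}{u_{xx}}\Big|\le C_\alpha\qquad\text{and}\qquad\partial_x\Big(\frac{u_{xxx}}{u_{xx}}\Big)<0 .
\end{equation}

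\begin{corollary}\label{scope}
Assume $\theta_*>0$, for instance $\inf_v|\theta(v)|>0$. If $u(t,V_t,x)$ is a regular criterion satisfying \eqref{sign}, then
\[
0<\osc r(0,\cdot)\le\frac{2\rho\,C_\alpha}{\theta_*}.
\]
In particular, no such criterion exists if $\rho=0$.
\end{corollary}

This restriction applies to any extension of \cite[Theorem 4.4]{LSZ} that keeps \eqref{sign}. Proposition \ref{wave} below shows that it comes from the sign condition, and not from the boundedness conditions.

\section{Rising risk tolerance: the role of unspanned volatility}

Throughout this section, $\theta\neq0$ is constant. It is convenient to express a risk tolerance function $R$ in terms of $s=-\log u'$. We therefore define $\hat R$ by
\[
\hat R\Big(\int_0^x\frac{dw}{R(w)}\Big)=R(x),\qquad x\in\R .
\]
A \textit{profile} is a smooth function $R:\R\to[C_l,C_u]$. We denote by $u_L$ a utility with risk tolerance $R(x/L)$. Then $\hat r_{u_L}(s)=\hat R(s/L)$.

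\subsection{A lower bound for every non-exponential utility}

\begin{theorem}\label{rise}
Let $U$ be a regular criterion with bounds $(C_1,C_2)$, and let $u=U(0,\cdot)$. For $\psi\in C_c^\infty(\R)$, put $\varphi=-\psi'$ and
\[
A=\Big(\Big|\int\varphi\,\hat r_u\,ds\Big|-\frac{C_1}{|\theta|}\|\varphi\|_1\Big)^+,\qquad w=\frac{C_u-C_l}{2}\|\psi\|_1 .
\]
Then
\begin{equation}\label{cubic}
\theta^2A^3\le\frac{3C_2^2\,w}{2C_l}\Big(w\,\|\varphi'+\varphi''\|_1+2A\,\|\varphi+\varphi'\|_1\Big).
\end{equation}
This has the following consequences.
\begin{enumerate}
\item[(i)] $\V_0(u)=\frac12|\theta|\osc r_u$ for every smooth utility $u$.
\item[(ii)] For every nonconstant profile $R$ there is $c=c(R,C_l,C_u)>0$ such that
\[
\V(u_L)\ge c\,|\theta|\,L^{-1/2},\qquad L\ge1 .
\]
In particular, a smooth utility has $\V(u)=0$ only if it is exponential.
\end{enumerate}
\end{theorem}

\subsection{Correction of approximate criteria}

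We look for criteria close to $U_x(t,x)=\exp f(t,x+\kappa W^2_t)$, where $f$ is deterministic and $\kappa>0$ is small. Such a criterion describes an investor with deterministic preferences who receives the unhedgeable endowment stream $\kappa W^2$. The fixed-horizon problem with such a stream goes back to Browne \cite{Br}. Put
\begin{equation}\label{residual}
\bar r:=-\frac1{f_y},\qquad E:=\bar r\Big(f_t-\theta^2+\frac12(1+\bar r_y)\Big(\theta^2+\frac{\kappa^2}{\bar r^2}\Big)\Big).
\end{equation}
For a field of this form, the $x$-derivative of \eqref{spde} reads $E=0$, which is an ill-posed equation. The next result shows that it is enough to solve it approximately, and to match the initial utility approximately.

\begin{proposition}\label{correct}
Let $f\in C^\infty([0,\infty)\times\R)$ with $f(0,0)=0$. Assume that $\bar r$ is nondecreasing in $y$ with values in $[R_1,R_2]\subset(0,\infty)$, and that $\bar r_y$ and $E_y$ are bounded. Let $u$ be a smooth utility, write $R_0=\bar r(0,\cdot)$, and put
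\[
\varepsilon:=\sup_s\Big|\log\frac{\hat r_u(s)}{\hat R_0(s)}\Big|+\int_0^\infty\sup_y|E_y(t,y)|\,dt .
\]
If $C_l\le e^{-\varepsilon}R_1$ and $e^{\varepsilon}R_2\le C_u$, then there is a regular criterion with $U(0,\cdot)=u$ and bounds
\[
C_1=2|\theta|R_2(e^\varepsilon-1),\qquad C_2=\kappa e^{\varepsilon}.
\]
\end{proposition}

\subsection{Travelling waves and the optimal rate}

\begin{proposition}\label{wave}
Let $0<R_1<R_2$ and $\kappa>0$. Let $\varrho:\R\to(R_1,R_2)$ be the increasing solution of
\begin{equation}\label{ode}
(\theta^2\varrho^2+\kappa^2)\,\varrho'=\kappa^2\Big(\frac{\varrho}{R_1}-1\Big)\Big(1-\frac{\varrho}{R_2}\Big),\qquad\varrho(0)=\frac{R_1+R_2}{2}.
\end{equation}
Then $E=0$ for
\[
f(t,y)=\Big(\frac{\theta^2}{2}+\frac{\kappa^2}{2R_1R_2}\Big)t-\int_0^{y+ct}\frac{dw}{\varrho(w)},\qquad c=\frac{\kappa^2}{2}\Big(\frac1{R_1}+\frac1{R_2}\Big).
\]
Put $u(t,v,x)=-\int_{x+\kappa v}^\infty e^{f(t,y)}dy$. Then $u(t,W^2_t,x)$ solves \eqref{spde}, with $a_1=0$, $a_2=\kappa$ and $r(t,x)=\varrho(x+\kappa W^2_t+ct)$.
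\end{proposition}

This is a solution in the model \eqref{factor} with $\rho=0$ and $l=0$. Its risk tolerance rises from $R_1$ to $R_2$, however small $\kappa$ is. It satisfies every boundedness condition placed on $u$ in \cite[Assumptions 4.1 and 4.2]{LSZ}, and it violates the sign condition in \eqref{sign}.

\begin{theorem}\label{vanish}
Let $C_l<R_1<R_2<C_u$.
\begin{enumerate}
\item[(i)] For every nondecreasing profile $R$ with $R(-\infty)=R_1$ and $R(+\infty)=R_2$,
\[
\lim_{L\to\infty}\V(u_L)=0,\qquad\text{whereas}\qquad\V_0(u_L)=\tfrac12|\theta|(R_2-R_1)\ \text{ for all }L.
\]
\item[(ii)] Let $R$ solve $R^2R'=(R/R_1-1)(1-R/R_2)$ with $R(0)=(R_1+R_2)/2$. Then
\[
0<\liminf_{L\to\infty}\sqrt L\,\V(u_L)\le\limsup_{L\to\infty}\sqrt L\,\V(u_L)\le|\theta| .
\]
\end{enumerate}
\end{theorem}

Part (i) and Corollary \ref{exact} give \eqref{intro2}. Part (ii) shows that the exponent in Theorem \ref{rise} (ii) cannot be improved.

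\section{Conclusions}

In the framework of \cite{LSZ}, the initial utility and the size of the forward volatility cannot be chosen independently. For falling risk tolerance we found the exact constraint, both for a constant market price of risk and in the mean-reverting factor model. For rising risk tolerance and a constant market price of risk, unspanned volatility relaxes the constraint as the rise becomes slow, and the best possible rate is $L^{-1/2}$. The criteria that achieve this violate the sign condition of the decoupling field method.

We have not determined the rate for each individual increasing profile, nor the limit of $\V(u_L)$ for non-monotone profiles outside Corollary \ref{exact}.

\appendix
\section*{Appendices}

\section{Smooth It\^o fields and forward criteria from flows}

Call $F(t,y)$ a \textit{smooth It\^o field} if $dF=\mu\,dt+\sigma\cdot dW$, where $F,\mu,\sigma$ are $C^\infty$ in $y$ and, almost surely, the $y$-derivatives of all orders $\ge0$ are jointly continuous for $F$ and locally bounded in $(t,y)$ for $\mu$ and $\sigma$. Such a field is a $\mathcal K^{2,\gamma}_{loc}$-semimartingale. We use the following facts from Kunita \cite[Sections 3.1, 3.3 and 4.5--4.7]{K}.
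\begin{itemize}
\item Smooth It\^o fields may be differentiated, and integrated over $[0,y]$, term by term. By the It\^o and It\^o--Ventzel formulas, they are stable under smooth functions and composition.
\item An SDE on $\R$ with deterministic $C^\infty$ coefficients that are globally Lipschitz in space generates a flow of increasing diffeomorphisms of $\R$. This flow is a smooth It\^o field.
\end{itemize}
If each $F(t,\cdot)$ is a diffeomorphism of $\R$ onto a fixed interval, then the inverse is again a smooth It\^o field. To see this, solve
\[
dG=-\frac{\sigma}{F_y}(t,G)\cdot dW-\Big(\frac{\mu}{F_y}-\frac{\sigma\cdot\sigma_y}{F_y^2}+\frac{F_{yy}|\sigma|^2}{2F_y^3}\Big)(t,G)\,dt
\]
up to explosion. The It\^o--Ventzel formula shows that $F(t,G_t)$ is constant. Hence $G$ agrees with the inverse of $F$, which is jointly continuous, and so $G$ does not explode.

The next lemma is the construction of El Karoui and Mrad \cite{EM}, stated on the real line. We include the short proof.

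\begin{lemma}\label{flow}
Let $X_t(y)$ and $D_t(y)>0$ be smooth It\^o fields with
\[
dX=\pi\,dB,\qquad dD=-D(\theta\,dW^1+q\,dW^2),
\]
where $\pi$ and $q$ are bounded. Assume that each $X_t$ is an increasing diffeomorphism of $\R$, that $-\partial_yX/\partial_y\log D\in[C_l,C_u]$, and that $D\,\partial_yX$ is a martingale for each $y$. For a constant $c_0$, define $U$ by
\[
U(t,X_t(y))=N_t(y):=c_0+\int_0^yD_t(w)\,\partial_yX_t(w)\,dw .
\]
Then $U$ is a regular criterion, and at $x=X_t(y)$ we have
\begin{equation}\label{ident}
U_x=D,\qquad r=-\frac{\partial_yX}{\partial_y\log D},\qquad a_1=\theta r-\pi,\qquad a_2=rq .
\end{equation}
\end{lemma}

\begin{proof}
Differentiating in $y$ gives the first two identities. So $U_x(t,\cdot)$ is a decreasing diffeomorphism onto $(0,\infty)$, and $U$ and $\tilde U$ are smooth It\^o fields. Comparing martingale parts in $U_x(t,X)=D$ gives $\alpha^1_x+U_{xx}\pi=-\theta U_x$ and $\alpha^2_x=-qU_x$. These are the last two identities, and they show that $\pi=p(t,X)$. The process $N(y)$ has no drift, so
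\[
\beta+\pi(\theta U_x+\alpha_x^1)+\tfrac12U_{xx}\pi^2=0 .
\]
This is \eqref{spde}.

To check \eqref{selfgen}, put $y=X_t^{-1}(\xi)$, which is $\mathcal F_t$-measurable. After time $t$, the process $X(y)$ is the wealth of a bounded strategy started from $\xi$. For any admissible wealth process $X'$ started from $\xi$, concavity gives
\[
U(\tau,X'_\tau)\le N_\tau(y)+D_\tau(y)\big(X'_\tau-X_\tau(y)\big),
\]
with equality for $X'=X(y)$. Given $\mathcal F_t$, the last term has mean zero by \eqref{budget}. By Tonelli's theorem, $\E[N_\tau(y)\,|\,\mathcal F_t]=N_t(y)=U(t,\xi)$.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma \ref{persist}}

Let $0<\vartheta<\sup_v|\theta(v)|$, and choose an interval $J=[v_0-d,v_0+d]$, $d>0$, on which $|\theta|\ge\vartheta$. Under $\Q^q_T$, the factor has unit volatility and drift $l(V_t)+b_t$, where $|b_t|\le\bar b:=\|\theta\|_\infty+\|q\|_\infty$. Choose $n>d$ such that $\sgn(v-v_0)\,l(v)\le-\bar b-1$ for $|v-v_0|\ge n$. Put
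\[
k_0=\bar b+\sup_{|v-v_0|\le n}|l(v)|,\qquad\chi(s)=1+(k_0+1)e^{2(k_0+1)(n-s)} .
\]
Then $\frac12\chi'+k_0\chi\le-1$ on $[0,n]$, and $\frac12\chi'-\chi\le-1$ everywhere.

Take $g\in C^2(\R)$ with $g'(v)=\sgn(v-v_0)\chi(|v-v_0|)$ outside $J$. It is bounded below and has a bounded derivative. The drift of $g(V)$ is at most $-1+C\mathbf 1_J(V)$, with $C$ independent of $T$. Hence
\[
C\int_0^T\mathbf 1_J(V_t)\,dt\ge T+\inf g-g(V_0)-N_T,
\]
where $N_T$ has mean zero and variance at most $\|g'\|_\infty^2T$ under $\Q^q_T$. By Chebyshev's inequality, $\vartheta$ is persistent. \qed

\subsection{Proof of Proposition \ref{upper}}

Apply Lemma \ref{flow} with $X_t(y)=y+m\int_0^t\theta\,dB$, $D_t(y)=u'(y)M^0_t$ and $c_0=u(0)$. By \eqref{ident}, we have $r=r_u(y)$, $a_1=\theta(r_u(y)-m)$ and $a_2=0$. \qed

\subsection{Proof of Theorem \ref{fall}}

Fix a persistent level $\vartheta$ and put $\delta=2C_1/\vartheta$. It suffices to prove the theorem with $\vartheta$ in place of $\theta_*$. Fix $x<y<z$, and write $\lambda_1=\lambda(x,y)$ and $\lambda_2=\lambda(y,z)$.

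\medskip\noindent\underline{Step 1}. We first collect some martingales. By \eqref{spde} and \eqref{notation}, we have $\beta=\frac12U_{xx}p^2$ and $\alpha^1_x=-pU_{xx}-\theta U_x$. So, if $dX=\pi\,dB$, the It\^o--Ventzel formula gives
\begin{equation}\label{loss}
dU(t,X_t)=\tfrac12U_{xx}(t,X_t)\,|\pi_t-p(t,X_t)|^2dt+d(\text{local martingale}).
\end{equation}
For $w\in\R$, put $D^w_t=U_x(t,X^w_t)$. Its drift is $\beta_x+\theta pU_{xx}+\frac12p^2U_{xxx}+p\,\alpha^1_{xx}$, which vanishes by the same two identities. Thus
\[
dD^w=-D^w\big(\theta\,dW^1+q^w\,dW^2\big),\qquad q^w_t=(a_2/r)(t,X^w_t).
\]
Since $p$, $\theta$ and $q^w$ are bounded, $D^w$ and $X^{w'}D^w$ are true martingales for all $w$ and $w'$.

It follows that $(X^y-X^x)(D^x-D^y)$ is a continuous martingale. It is nonnegative, so it stays at zero once it gets there, and it vanishes exactly when $X^x=X^y$. Hence $X^x\le X^y$ at all times. In the same way, $X^y\le X^z$. Define the nonnegative processes
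\[
\xi_1=X^y-X^x,\qquad\xi_2=X^z-X^y,\qquad\Lambda_1=\log\frac{D^x}{D^y},\qquad\Lambda_2=\log\frac{D^y}{D^z}.
\]
They satisfy $C_l\Lambda_i\le\xi_i\le C_u\Lambda_i$. Let $\Q_T=\Q_T^{q^y}$, with expectation $\E_T$. Its density is $D^y_T/D^y_0$. Therefore, on $[0,T]$,
\begin{equation}\label{marts}
\xi_i,\quad e^{\Lambda_1},\quad e^{-\Lambda_2},\quad\xi_ie^{\Lambda_1},\quad\xi_ie^{-\Lambda_2}\quad\text{are $\Q_T$-martingales.}
\end{equation}

\noindent\underline{Step 2}. For $n>0$, put
\[
\Delta_t(s)=p(t,X^y_t+s)-p(t,X^y_t),\qquad\Gamma_t=\int_{-n}^n|\Delta_t(s)|\,ds .
\]
We claim that
\begin{equation}\label{energy}
\sup_T\E_T\int_0^T\Gamma_t^2\,dt<\infty .
\end{equation}
For $|s|\le n$, the bounds on $r$ give
\[
\frac{e^{-n/C_l}}{C_u}D^y_t\le|U_{xx}(t,X^y_t+s)|\le\frac{e^{n/C_l}}{C_l}D^y_t .
\]
By Taylor's formula, the process $S_t=U(t,X^y_t)+sD^y_t-U(t,X^y_t+s)$ lies between $0$ and $n^2e^{n/C_l}D^y_t/(2C_l)$. The wealth processes $X^y$ and $X^y+s$ use the same strategy. So, by \eqref{loss}, the drift of $S$ is $\frac12|U_{xx}(t,X^y_t+s)|\Delta_t(s)^2$. Localizing and using monotone convergence, we obtain
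\[
\E_T\int_0^T\Delta_t(s)^2dt=\frac1{D^y_0}\,\E\int_0^TD^y_t\Delta_t(s)^2dt\le\frac{C_u}{C_l}\,n^2e^{2n/C_l}.
\]
Integration in $s$ and the Cauchy--Schwarz inequality give \eqref{energy}.

\medskip\noindent\underline{Step 3}. Let $G$ and $K$ be affine combinations of $e^{\Lambda_1}$ and $e^{-\Lambda_2}$, with constant coefficients, such that
\begin{equation}\label{test}
G\text{ is bounded above},\qquad G\le\Lambda_2,\qquad K\ge\Lambda_1G^+ .
\end{equation}
We choose them in Step 5. Put $F=\lambda_1-1+e^{\Lambda_1-\lambda_1}$, so that $F\ge\Lambda_1$ and $F_0=\lambda_1$. By \eqref{marts},
\[
H:=\xi_1G-\xi_2F-\delta K
\]
is a continuous $\Q_T$-martingale. We claim that
\begin{equation}\label{good}
H_t\le\frac{n\,\Gamma_t}{\vartheta C_l^2}\qquad\text{whenever }|\theta_t|\ge\vartheta\text{ and }\xi_1+\xi_2\le n .
\end{equation}
At such a time, put $m=p(t,X^y_t)/\theta_t-\delta/2$ and $\eta=\Gamma_t/(\vartheta C_l)$. Since $\theta r=p+a_1$,
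\[
m-\frac{|\Delta_t(s)|}{\vartheta}\le r(t,X^y_t+s)\le m+\delta+\frac{|\Delta_t(s)|}{\vartheta}.
\]
Integrate against $ds/r(t,X^y_t+s)$ over $[-\xi_1,0]$ and over $[0,\xi_2]$. These intervals have masses $\Lambda_1$ and $\Lambda_2$, so
\[
\xi_1\le(m+\delta)\Lambda_1+\eta,\qquad m\Lambda_2\le\xi_2+\eta .
\]
As $0\le G^+\le\Lambda_2$, we have $mG^+\le\xi_2+\eta$ for either sign of $m$. Therefore
\[
\xi_1G\le\xi_1G^+\le(\xi_2+\eta)\Lambda_1+\delta\Lambda_1G^++\eta G^+\le\xi_2F+\delta K+\eta(\Lambda_1+\Lambda_2).
\]
Since $\Lambda_1+\Lambda_2\le n/C_l$, this proves \eqref{good}.

\medskip\noindent\underline{Step 4}. We show that $H_0\le0$. Let $\epsilon>0$ and $\tau=\inf\{t:H_t\le\epsilon\}$. Suppose that $\tau>T$ and that $\xi_1+\xi_2\le n$ on $[0,T]$. By \eqref{good}, we then have $\Gamma_t\ge\epsilon\vartheta C_l^2/n$ at all times $t\le T$ with $|\theta_t|\ge\vartheta$. The maximal inequality for $\xi_1+\xi_2$ and \eqref{energy} now give, for every $k>0$,
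\[
\Q_T(\tau>T)\le\frac{z-x}{n}+\Q_T\Big(\int_0^T\mathbf 1_{\{|\theta_t|\ge\vartheta\}}dt\le k\Big)+\frac{C(n,\epsilon)}{k}.
\]
Let $T\to\infty$, then $k\to\infty$, and then $n\to\infty$. As $\vartheta$ is persistent, $\Q_T(\tau>T)\to0$.

Next, $H\le\xi_1G^+\le C\Lambda_1$ for a constant $C$. At time $\tau\wedge T$ we have $\E_T[\Lambda_1^2]\le2\E_T[e^{\Lambda_1}]=2e^{\lambda_1}$. Optional stopping yields
\[
H_0=\E_T[H_{\tau\wedge T}]\le\epsilon+C\big(2e^{\lambda_1}\Q_T(\tau>T)\big)^{1/2}.
\]
Letting $T\to\infty$ and $\epsilon\to0$, we obtain
\begin{equation}\label{master}
(y-x)G_0\le(z-y)\lambda_1+\delta K_0 .
\end{equation}

\noindent\underline{Step 5}. Take $G=\lambda_2+1-e^{\lambda_2-\Lambda_2}$ and $K=(\lambda_2+1)F$. Then $G\le\min(\Lambda_2,\lambda_2+1)$, so \eqref{test} holds. Inequality \eqref{master} becomes
\[
(y-x)\lambda_2\le(z-y)\lambda_1+\delta(\lambda_2+1)\lambda_1,
\]
which is \eqref{three}. If $C_1=0$, it says that $-\log u'$ is concave, so $r_u$ is nondecreasing. This proves (i). Letting $x\uparrow y$ and $z\to\infty$ gives $r_u(y)-r_u(+\infty)\le\delta$, which is the first half of (ii).

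For the second half, take $G=1-e^{-\Lambda_2}$ and $K=(b-1)G+e^{\Lambda_1-b}$, where $b=\lambda_1-\log G_0$. Since $0\le G\le1$ and $\Lambda_1\le b-1+e^{\Lambda_1-b}$, condition \eqref{test} holds again, and $K_0=bG_0$. Now \eqref{master} reads
\[
r_u[x,y]\le\frac{z-y}{1-e^{-\lambda_2}}+\delta\Big(1-\frac{\log(1-e^{-\lambda_2})}{\lambda_1}\Big).
\]
Letting $x\to-\infty$ and then $z\downarrow y$ gives $r_u(-\infty)\le r_u(y)+\delta$. \qed

\subsection{Proof of Corollary \ref{scope}}

Here $\alpha^1=\rho u_v$, so we may take $C_1=\rho C_\alpha$. Write $u_0=U(0,\cdot)$. The bound $r\le C_u$ gives $u_0'(+\infty)=0$, and hence
\[
r(0,x)=\int_0^\infty\frac{u_0''(x+s)}{u_0''(x)}\,ds .
\]
By \eqref{sign}, the function $\log(-u_0'')$ is strictly concave. So the integrand is strictly decreasing in $x$ for each $s>0$, and $r(0,\cdot)$ is strictly decreasing. Now apply \eqref{ends}. \qed

\subsection{Proof of Theorem \ref{rise}}

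\underline{Step 1}. Write $M=M^0$ and $Z_t=e^{-s}M_t$. Let $I_t(s)$ be the wealth level at which $U_x(t,\cdot)=Z_t$. In this proof, $U$, $\alpha$, $r$, $p$, $a_i$ and their derivatives are evaluated at $(t,I_t(s))$. Then $\partial_sI=r$, and at $t=0$ this equals $\hat r_u(s)$. Put $h=a_2^2/r$, so that $0\le h\le C_2^2/C_l$.

By \cite[Theorem 1.5]{EM}, the conjugate $\tilde U(t,z)$ has volatility $\alpha$ and drift $\beta-|\alpha_x|^2/(2U_{xx})$, both evaluated at $-\tilde U_z(t,z)$. Also $\tilde U_{zz}=-1/U_{xx}$. By the It\^o--Ventzel formula, the drift of $\tilde U(t,Z_t)$ is therefore
\[
\frac{|\theta Z+\alpha^1_x|^2-|\alpha_x|^2-\theta^2Z^2-2\theta Z\alpha^1_x}{2U_{xx}}=\frac12Zh,
\]
and its volatility is $(\alpha^1+\theta ZI,\alpha^2)$. Put $N_t(s)=\tilde U(t,Z_t)/M_t$. Using $d(1/M)=(\theta/M)\,dB$ and $\tilde U+ZI=U$, we get
\[
dN=\tfrac12e^{-s}h\,dt+\sigma_1\,dB+\sigma_2\,dW^2,\qquad\sigma_1=\frac{\alpha^1+\theta U}{M},\quad\sigma_2=\frac{\alpha^2}{M}.
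\]
Differentiation in $s$ gives
\[
\partial_sN=e^{-s}I,\qquad\partial_s\sigma_1=e^{-s}p,\qquad\partial_s\sigma_2=-e^{-s}a_2 .
\]
In particular, $N(s)-N(0)$ has bounded coefficients for $s$ in a compact set.

For $\chi\in C_c^\infty(\R)$, define $J^\chi_t=\int\chi\,r\,ds$. Two integrations by parts give
\[
J^\chi=\int(e^s\chi')'\big(N(s)-N(0)\big)\,ds .
\]
By the stochastic Fubini theorem and one more integration by parts,
\begin{equation}\label{weak}
dJ^\chi=\frac12\Big(\int(\chi'+\chi'')h\,ds\Big)dt-\Big(\int\chi'p\,ds\Big)dB+\Big(\int\chi'a_2\,ds\Big)dW^2 .
\end{equation}

\noindent\underline{Step 2}. Take expectations under $\Q^0_T$, for which $(B,W^2)$ is a Brownian motion on $[0,T]$. By \eqref{weak}, the drifts of $J^\psi$ and $J^\varphi$ are bounded in absolute value by
\[
\mu=\frac{C_2^2}{2C_l}\|\varphi+\varphi'\|_1\qquad\text{and}\qquad\nu=\frac{C_2^2}{2C_l}\|\varphi'+\varphi''\|_1,
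\]
respectively. The $dB$-coefficient of $J^\psi$ is $\zeta_t=\theta J^\varphi_t-\int\varphi\,a_1\,ds$. Its mean therefore has absolute value at least $|\theta|(A-\nu t)^+$.

On the other hand, $J^\psi$ stays within distance $w$ of the constant $\frac12(C_l+C_u)\int\psi\,ds$. Apply It\^o's formula to the square of the difference, and use Jensen's inequality for $\zeta_t^2$. This gives
\[
\theta^2\int_0^T\big((A-\nu t)^+\big)^2dt\le w^2+2w\mu T\qquad\text{for all }T.
\]
If $C_2=0$, let $T\to\infty$ to get $A=0$. If $C_2>0$ and $A>0$, then $\nu>0$, and the choice $T=A/\nu$ gives $\theta^2A^3\le3w^2\nu+6w\mu A$. This proves \eqref{cubic}.

\medskip\noindent\underline{Step 3}. Every $\varphi\in C_c^\infty(\R)$ with zero integral is of the form $-\psi'$. If $C_2=0$, then $|\theta|\,|\int\varphi\hat r_u\,ds|\le C_1\|\varphi\|_1$ for all such $\varphi$. Let $\varphi$ approximate the difference of two unit point masses. We obtain $|\theta|\osc r_u\le2C_1$, which together with Proposition \ref{upper} proves (i).

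For (ii), fix $\varphi$ with zero integral, $\|\varphi\|_1=1$ and $m:=|\int\varphi\hat R\,ds|>0$. Apply \eqref{cubic} to $u_L$ and $\varphi_L=L^{-1}\varphi(\cdot/L)$. For $L\ge1$, we have
\[
A=(m-C_1/|\theta|)^+,\qquad w\le CL,\qquad\|\varphi_L+\varphi_L'\|_1\le C,\qquad\|\varphi_L'+\varphi_L''\|_1\le C/L,
\]
with $C$ depending only on $\varphi$, $C_l$ and $C_u$. Either $C_1\ge|\theta|m/2$, or $m/2\le A\le m$ and then $\theta^2m^3\le C'C_2^2L$, where $C'=C'(R,C_l,C_u)$. In both cases $\max(C_1,C_2)\ge c|\theta|L^{-1/2}$. The last assertion is the case $L=1$. \qed

\subsection{Proof of Proposition \ref{correct}}

\underline{Step 1}. Let $Y_t(y)$ be the flow of
\[
dY=\theta\bar r(t,Y)\,dB+\kappa\,dW^2+E(t,Y)\,dt,\qquad Y_0=y .
\]
Its coefficients are smooth and globally Lipschitz in space. Below, $\bar r$, $E$ and their derivatives are evaluated at $(t,Y_t(y))$. Put $D_t(y)=\exp f(t,Y_t(y))$. Since $f_y=-1/\bar r$ and $f_{yy}+f_y^2=(1+\bar r_y)/\bar r^2$, the drift of $D$ under $\mathbb P$ is
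\[
D\Big(f_t-\theta^2-\frac{E}{\bar r}+\frac{1+\bar r_y}{2\bar r^2}\big(\theta^2\bar r^2+\kappa^2\big)\Big).
\]
This vanishes by \eqref{residual}. Hence $dD=-D(\theta\,dW^1+q\,dW^2)$ with $q=\kappa/\bar r$.

\medskip\noindent\underline{Step 2}. The process $Y-\kappa W^2$ fails to be a wealth process because of the term $E\,dt$. We repair it by correcting its derivative in $y$. Define $X_0$ by $u'(X_0(y))=e^{f(0,y)}$. Then $X_0(0)=0$ and $X_0'(y)=\hat r_u(s)/\hat R_0(s)$ at $s=-f(0,y)$. Put
\[
j_t(y)=X_0'(y)\exp\Big(-\int_0^tE_y(t',Y_{t'}(y))\,dt'\Big),\qquad J=j\,\partial_yY .
\]
On every path, $e^{-\varepsilon}\le j\le e^{\varepsilon}$. From $d(\partial_yY)=\partial_yY\,(\theta\bar r_y\,dB+E_y\,dt)$ we get $dJ=J\theta\bar r_y\,dB$. Define
\[
X_t(y)=\int_0^t\theta\bar r(t',Y_{t'}(0))\,dB_{t'}+\int_0^yJ_t(w)\,dw .
\]
This is a smooth It\^o field, and it agrees with $X_0$ at $t=0$. Each $X_t$ is an increasing diffeomorphism of $\R$, because $Y_t$ is one and $\partial_yX=j\,\partial_yY$. Moreover $dX=\pi\,dB$, where
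\[
\pi_t(y)=\theta\bar r(t,Y_t(y))+\theta\int_0^y\big(j_t(w)-1\big)\,\partial_w\big[\bar r(t,Y_t(w))\big]\,dw .
\]
The function $w\mapsto\bar r(t,Y_t(w))$ is nondecreasing with values in $[R_1,R_2]$. Hence
\begin{equation}\label{pibound}
|\pi-\theta\bar r|\le|\theta|R_2(e^\varepsilon-1).
\end{equation}

\noindent\underline{Step 3}. We have $d(DJ)=DJ\,\big(\theta(\bar r_y-1)\,dW^1-q\,dW^2\big)$. The integrands in the bracket are bounded, so $DJ$ is a martingale. Also $-\partial_yX/\partial_y\log D=j\bar r\in[C_l,C_u]$. Lemma \ref{flow} with $c_0=u(0)$ now gives a regular criterion with $U(0,\cdot)=u$. By \eqref{ident},
\[
r=j\bar r,\qquad a_1=\theta(j-1)\bar r+(\theta\bar r-\pi),\qquad a_2=j\kappa .
\]
The stated bounds follow from \eqref{pibound}. \qed

\subsection{Proof of Proposition \ref{wave}}

Equation \eqref{ode} is autonomous, with simple equilibria at $R_1$ and $R_2$ and a positive vector field between them. So $\varrho$ is defined on $\R$, increases from $R_1$ to $R_2$, and has bounded derivatives of all orders. We have $\bar r=\varrho(y+ct)$, and \eqref{ode} can be written as
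\[
\frac{\varrho'}{2}\Big(\theta^2+\frac{\kappa^2}{\varrho^2}\Big)=\frac{c}{\varrho}-\frac{\kappa^2}{2R_1R_2}-\frac{\kappa^2}{2\varrho^2}.
\]
Since $f_t=\theta^2/2+\kappa^2/(2R_1R_2)-c/\varrho$, substitution in \eqref{residual} gives $E=0$.

Let $g(t,y)=-\int_y^\infty e^{f(t,w)}dw$. For the field $g(t,x+\kappa W^2_t)$ we have $\alpha^1=0$ and $\alpha^2=\kappa g_y$, so \eqref{spde} reads
\[
g_t+\tfrac12\kappa^2g_{yy}+\tfrac12\theta^2\bar r\,g_y=0 .
\]
The left side has $y$-derivative $g_yE/\bar r=0$, and it tends to zero as $y\to\infty$. Hence it vanishes.

For the comment after the proposition, note that $u_{xv}/u_{xx}=\kappa$. The ratios $u_{xxx}/u_{xx}$, $u_{xxv}/u_{xx}$ and $u_{xvv}/u_{xx}$ are constant multiples of $(1+\varrho')/\varrho$. They are therefore bounded, with bounded derivatives. \qed

\subsection{Proof of Theorem \ref{vanish}}

\textbf{Part (i).} The value of $\V_0(u_L)$ is given by Theorem \ref{rise} (i).

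\medskip\noindent\underline{Step 1}. Call a profile $S$ \textit{tame} if $S'>0$ and, for some constants $c_\pm>0$,
\[
\frac1{S(x)}=\frac1{R_1}+\frac{c_-}{x}\ \text{ near }-\infty,\qquad\frac1{S(x)}=\frac1{R_2}+\frac{c_+}{x}\ \text{ near }+\infty .
\]
We can approximate $R$ uniformly by tame profiles $S_n$, by making it strictly increasing and changing its far tails. Then $\hat S_n\to\hat R$ pointwise. These functions are monotone with common limits at $\pm\infty$, and $\hat R$ is continuous. So the convergence is uniform. Given a small $\eta>0$, fix a tame $S$ with $|\log(\hat R/\hat S)|\le\eta$.

Let $\Phi:(1/R_2,1/R_1)\to\R$ be the inverse of $1/S$, and put $\omega=-\Phi'>0$. Near each endpoint, $\omega$ is a constant multiple of the inverse square of the distance to that endpoint. Hence
\begin{equation}\label{omega}
\omega\ge\omega_0>0\qquad\text{and}\qquad|\omega'|\le C\omega^{3/2}.
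\end{equation}
Here and in Step 2, constants may depend on $S$ but not on $L$.

\medskip\noindent\underline{Step 2}. Let $L\ge1$ and $\kappa=|\theta|L^{-1/3}$. Define $A(t,y)\in(1/R_2,1/R_1)$ by
\[
y=L\Phi(A)-\kappa^2tA .
\]
For each $t\ge0$, the right side is a decreasing diffeomorphism onto $\R$ as a function of $A$. So $A$ is smooth and decreasing in $y$. It satisfies $A(0,y)=1/S(y/L)$ and $A_t=\kappa^2AA_y$. By \eqref{omega},
\[
|A_y|=\frac1{L\omega+\kappa^2t}\le\frac1{L\omega_0+\kappa^2t},\qquad
|A_{yy}|=\frac{L|\omega'|}{(L\omega+\kappa^2t)^3}\le\frac{CL^{-1/2}}{(L\omega_0+\kappa^2t)^{3/2}} .
\]
Put
\[
f(t,y)=\frac12\int_0^t\big(\theta^2-\kappa^2A(t',0)^2\big)dt'-\int_0^yA(t,w)\,dw .
\]
Then $\bar r=1/A$ and $f_t=\frac12(\theta^2-\kappa^2A^2)$. So \eqref{residual} gives
\[
E=-\tfrac12\big(\theta^2A^{-3}+\kappa^2A^{-1}\big)A_y .
\]
It follows that $\bar r_y$ and $E_y$ are bounded, and that
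\[
\int_0^\infty\sup_y|E_y|\,dt\le C\theta^2\int_0^\infty\sup_y\big(A_y^2+|A_{yy}|\big)\,dt\le\frac{C\theta^2}{\kappa^2L}=CL^{-1/3}.
\]
Proposition \ref{correct} therefore applies to $u_L$ with $\varepsilon\le\eta+CL^{-1/3}$, provided $\eta$ is small and $L$ is large. It gives $\limsup_{L\to\infty}\V(u_L)\le2|\theta|R_2(e^\eta-1)$. Now let $\eta\to0$.

\medskip\noindent\textbf{Part (ii).} The lower bound is Theorem \ref{rise} (ii). For the upper bound, take the wave of Proposition \ref{wave} with $\kappa=|\theta|L^{-1/2}$, and write $\varrho(y)=S_L(y/L)$. Put $P(b)=(b/R_1-1)(1-b/R_2)$. Then
\[
\hat S_L'=\frac{\hat S_L\,P(\hat S_L)}{\hat S_L^2+1/L},\qquad\hat R'=\frac{P(\hat R)}{\hat R},\qquad\hat S_L(0)=\hat R(0).
\]
Hence $\hat S_L=\hat R\circ\sigma$, where $\sigma(0)=0$ and
\[
\Big(1+\frac1{LR_1^2}\Big)^{-1}\le\sigma'=\frac{\hat S_L^2}{\hat S_L^2+1/L}\le1 .
\]
The zeros of $P$ are simple, so $\hat R'$ decays exponentially at $\pm\infty$. Thus, for $s\ne0$,
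\[
|\hat R(s)-\hat S_L(s)|\le\sup_{s'}|s'\hat R'(s')|\,\log\frac{s}{\sigma(s)}\le\frac CL .
\]
Since $E=0$, Proposition \ref{correct} applies to $u_L$ for large $L$, with $\varepsilon=O(1/L)$. It gives $C_1=O(1/L)$ and $C_2=|\theta|L^{-1/2}(1+O(1/L))$. \qed

\end{document}
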